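# Stochastic Optimal Growth: When Do Income Dynamics Reveal a Nonconvexity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the inverse problem for one-sector optimal growth with bounded utility and multiplicative shocks whose logarithm has a smooth, positive, unimodal density. Given the shock distribution, a steady state determines the law of motion of income. When all continuous increasing technologies are allowed, every increasing homeomorphism of the half-line with at most linear growth is the optimal law of motion for exactly one technology, whatever the preferences. Under two boundary conditions on the law, we then find the exact restriction imposed by convexity. The law is optimal in some convex economy with discount factor $\varrho$ if $\varrho r<1$, and in none if $\varrho r>1$, where $r$ is the growth rate of an explicit positive operator. In particular, at any given discount factor, every finite mixture of lognormal distributions is the steady state of a strictly convex economy once the shock is lognormal with small enough variance.

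*Journal of Economic Literature Classifications* C61, C62, O41

*Key words:* Optimal growth, nonconvexities, inverse problem, discount factor restrictions

## 1 Introduction

In deterministic growth theory a nonconvex technology can leave an unmistakable trace. A strictly convex economy has at most one positive steady state, whereas increasing returns can produce several (Dechert and Nishimura, 1983). Noise removes this trace. Nishimura, Rudnicki and Stachurski (2006), henceforth NRS, showed that under smooth multiplicative shocks with full support an economy is either globally stable or collapses to the origin, whether or not it is convex. They observed that the steady state distribution may still have several modes.

It is tempting to read such modes, or the "twin peaks" of Quah (1996), as what remains of the nonconvexity. This paper asks whether that reading is justified. Which laws of motion and steady states occur in the model of NRS? Which of them could not have come from the convex model of Brock and Mirman (1972)?

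Inverse problems in growth theory go back at least to Kurz (1969). He and Chang (1988) recover preferences from a given technology and consumption rule in continuous time. Boldrin and Montrucchio (1986) showed that any smooth map on a compact convex set is optimal for some concave program when the future is discounted heavily enough. Stochastic versions are due to K. Mitra (1998) and Montrucchio and Privileggi (1999). Sorger (1992) showed that complicated dynamics can require impatience, and T. Mitra (1996) and Nishimura and Yano (1996) found the exact bound for period-three cycles.

The closest antecedent is Mitra and Sorger (1999), who characterize the pairs of policy and value functions generated by deterministic concave programs. Their criterion involves the value function, which is not observed. Also, in their work and in the other indeterminacy theorems the return may be a general concave function of the current and next states. Such freedom is not available when utility depends on consumption alone. Bliss (2002) studies stationary distributions for a given accumulation rule and finds that twin peaks cannot be excluded.

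We keep the one-sector structure and obtain three results. First, under a mild growth condition, every increasing homeomorphism is the optimal law of motion for exactly one continuous technology, with utility and the discount factor both prescribed. Second, under two boundary conditions, we compute for each law of motion the critical discount factor below which it is optimal in a convex economy and above which it is not. The formula involves only the law and the shock. Third, we evaluate this threshold for small lognormal shocks. For smooth laws with concave Inada-type ends, multiple attracting fixed points then become compatible with strict convexity, provided that the slope beyond the lowest one stays below $1/\varrho$. Every finite lognormal mixture is likewise a steady state of a strictly convex economy when the shock is small enough.

There are some caveats. The shock distribution is taken as known, and only income is observed. In the convex case the utility function is constructed, and we place no bound on its risk aversion. The knife-edge case $\varrho r=1$ is not decided.

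Section 2 describes the model. Section 3 treats general technologies and Section 4 convex ones. Proofs are collected in Section 5 and the appendix.

## 2 Outline of the Model

An agent with income $y_t\in\mathbb R_+$ saves $k_t\in[0,y_t]$, consumes the rest, and next receives $y_{t+1}=f(k_t)\varepsilon_t$. The shocks are independent copies of a random variable $\varepsilon$ with density $\varphi$. The agent maximizes $\mathbb E\sum_t\varrho^tu(y_t-k_t)$, where $\varrho\in(0,1)$. The following assumptions are in force throughout.

**Assumption 2.1** *$\mathbb E\varepsilon=1$ and $\mathbb E|\ln\varepsilon|<\infty$. The density $\gamma$ of $\ln\varepsilon$ is strictly positive, continuously differentiable and unimodal.*

**Assumption 2.2** *The function $u$ is bounded, continuous, strictly increasing and strictly concave on $\mathbb R_+$, and continuously differentiable on $(0,\infty)$, with $u(0)=0$ and $u'(0+)=\infty$.*

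Assumption 2.1 implies all the conditions that NRS place on the shock. Only unimodality is new.

A *technology* is a continuous, strictly increasing function $f$ on $\mathbb R_+$ with $f(0)=0$. The economy $(u,f,\varphi,\varrho)$ is *(strictly) convex* if $f$ is (strictly) concave. It is *standard* if it belongs to the class of NRS, that is, if $f$ is $C^1$ on $(0,\infty)$ with $f'(0+)>1$ and $f'(\infty)=0$.

The value function $V$ is the unique bounded fixed point of
$$T_fv(y):=\max_{0\le k\le y}\{u(y-k)+\varrho\,\mathbb Ev(f(k)\varepsilon)\}\tag{1}$$
among continuous functions, and optimal policies are the selections of maximizers (Stokey et al., 1989, Chapter 9). Each is nondecreasing, by an argument that uses only the strict concavity of $u$ (NRS, Lemma 3.2). Hence they agree off a countable set, and the largest one, denoted by $\pi$, is right-continuous. We write $c(y):=y-\pi(y)$ and call $S:=f\circ\pi$ the *law of motion*. Thus $y_{t+1}=S(y_t)\varepsilon_t$.

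A *steady state* is a probability measure $\psi$ on $(0,\infty)$ that is invariant for this process. It necessarily has a positive density, and $S$ is then positive on $(0,\infty)$. Doob's theorem states that if a Markov chain has mutually equivalent transition probabilities and an invariant distribution, then its marginals converge to that distribution in total variation from every initial state (see Kulik and Scheutzow, 2015). So an economy that has a steady state is globally stable in the sense of NRS.

## 3 General Technologies

### 3.1 Identification

For a probability measure $\mu$ on $(0,\infty)$, let $\mu*\varphi$ be the distribution of $Z\varepsilon$, where $Z\sim\mu$ is independent of $\varepsilon$. Let $F_\mu$ be the distribution function of $\mu$ and $F_\mu^{-1}$ its right-continuous inverse.

**Proposition 3.1**

1. *If $\psi$ is a steady state, then $\psi=\mu*\varphi$ for exactly one $\mu$, and the law of motion is*
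$$S_\psi:=F_\mu^{-1}\circ F_\psi .$$
2. *If two economies share $u$, $\varphi$, $\varrho$ and the law of motion, then they have the same value function and the same policy $\pi$, and their technologies agree on the range of $\pi$.*

Given preferences and the shock, then, the long run distribution of income reveals the technology at every capital stock that is ever chosen.

### 3.2 Existence

**Proposition 3.2** *Let $S$ be an increasing homeomorphism of $\mathbb R_+$ with $\liminf_{y\to\infty}S(y)/y<\infty$. For every $u$ and every $\varrho$ there is exactly one technology $f$ such that $(u,f,\varphi,\varrho)$ has law of motion $S$. If $S$ is locally Lipschitz on $(0,\infty)$, then $f$ is $C^1$ on $(0,\infty)$.*

No impatience is required. The idea is to regard $f^{-1}$ as a nonlinear price schedule for expected output. Monotone allocations can be implemented by such schedules under single crossing (see Rochet, 1987). The difficulty here is that the value of output itself depends on the schedule.

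**Corollary 3.1** *Let $\mu$ be atomless with support $(0,\infty)$. For every $u$ and every $\varrho$, exactly one technology has steady state $\mu*\varphi$.*

These technologies need not satisfy the end conditions of NRS. The next lemma gives a case in which they do.

**Lemma 3.1** *Let $S$ be an increasing homeomorphism of $\mathbb R_+$ that is locally Lipschitz on $(0,\infty)$. Suppose that for some $\alpha\in(0,1)$ we have $S(y)\ge y^\alpha$ for all small $y$ and $S'(y)\le y^{\alpha-1}$ for almost all large $y$. If $u'(c)=\min\{c^{-\sigma_0},c^{-\sigma_1}\}$ with $\alpha<\sigma_0<1<\sigma_1<1/\alpha$, then the economy in Proposition 3.2 is standard for every $\varrho$.*

## 4 Convex Economies

### 4.1 The discount factor restriction

Given $S$, let $\Lambda(y)$ be its Lipschitz constant on $[y,\infty)$:
$$\Lambda(y):=\sup_{y\le x<x'}\frac{S(x')-S(x)}{x'-x}.$$

**Assumption 4.1** *The function $S$ is an increasing homeomorphism of $\mathbb R_+$ satisfying* (L1) $\liminf_{y\to0}S(y)/y\ge1$ *and* (L2) $\lim_{y\to\infty}\Lambda(y)=0$.

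Condition (L1) is weaker than the stability condition $\liminf_{y\to0}S(y)/y>\exp(-\mathbb E\ln\varepsilon)$ of NRS (Proposition 4.3). Condition (L2) holds in every standard convex economy, as is shown in Section 5.2.

For nonnegative functions $w$ on $(0,\infty)$ put $Kw(y):=\mathbb E[\varepsilon\,w(S(y)\varepsilon)]$, and let $h:=\mathbb 1_{(0,1]}$. Define
$$r(S):=\limsup_{n\to\infty}a_n^{1/n},\qquad a_n:=\int_0^\infty(\Lambda K)^nh(y)\,dy .\tag{2}$$
In terms of the income process started at $y_0=y$, the integrand is
$$\mathbb E\Big[\mathbb 1\{y_n\le1\}\prod_{t<n}\Lambda(y_t)\varepsilon_t\Big].$$
If $\Lambda$ is infinite somewhere on $(0,\infty)$, then $r(S)=\infty$. Our main result is the following.

**Proposition 4.1** *Let $S$ satisfy Assumption 4.1 and let $\varrho\in(0,1)$.*

1. *If $\varrho\,r(S)>1$, then no convex economy with shock $\varphi$ and discount factor $\varrho$ has law of motion $S$.*
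2. *If $\varrho\,r(S)<1$, then some standard, strictly convex economy with shock $\varphi$ and discount factor $\varrho$ has law of motion $S$.*

The intuition for Part 1 is simple. In a convex economy the marginal propensity to save is at most one, so the marginal product of capital is at least $S'$. Since the marginal product falls with income, it is at least $\Lambda$. The Euler equation then limits the rate at which these returns can compound. Part 2 says that there is no other obstruction.

By Proposition 3.1, the same threshold applies to distributions.

**Corollary 4.1** *Let $\psi=\mu*\varphi$, and suppose that $S_\psi$ satisfies Assumption 4.1. Then $\psi$ is the steady state of a standard, strictly convex economy with shock $\varphi$ and discount factor $\varrho$ if $\varrho\,r(S_\psi)<1$. It is the steady state of no convex economy with these parameters if $\varrho\,r(S_\psi)>1$.*

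The threshold is easy to bound.

**Lemma 4.1** *Let $S$ satisfy Assumption 4.1. For every $N>0$,*
$$r(S)\ge\max\big\{1,\ \Lambda(N)\,\mathbb E[\varepsilon\,\mathbb 1\{S(N)\varepsilon\le N\}]\big\}.$$
*If $\Lambda\le\kappa S'$ almost everywhere for a constant $\kappa$, then $r(S)\le\kappa$. In particular, $r(S)=1$ when $S$ is concave.*

### 4.2 Lognormal shocks

Now let $\ln\varepsilon\sim N(-s^2/2,s^2)$. Write $\varphi_s$ for the density of $\varepsilon$ and $r_s(S)$ for the corresponding value of (2).

**Proposition 4.2** *Let $S$ be an increasing homeomorphism of $\mathbb R_+$ that is $C^1$ on $(0,\infty)$ and concave near $0$ and near $\infty$, with $S'(0+)=\infty$ and $S'(\infty)=0$. Let $y^*$ be its smallest positive fixed point, and suppose that $S(y)<y$ immediately to the right of $y^*$. Then*
$$\lim_{s\to0}r_s(S)=\max\Big\{1,\ \sup_{y\ge y^*}S'(y)\Big\}.$$

**Remark.** Without noise, a positive fixed point of a standard, strictly convex economy satisfies $\varrho f'(k)=1$, so there is at most one. Proposition 4.2 shows that this restriction does not survive small noise. The law $S$ may have any finite number of attracting fixed points. For all small $s>0$ it is optimal in a strictly convex economy if $\sup_{y\ge y^*}S'(y)<1/\varrho$, and in no convex economy if the inequality is reversed. What reveals a nonconvexity is the steepness of $S$ relative to the rate of time preference.

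Finite mixtures are a common description of cross-country income data (e.g., Vollmer et al., 2013). Let $\psi$ be a distribution under which
$$\ln y\sim\sum_{i=1}^nq_iN(\nu_i,\tau_i^2),$$
with positive weights $q_i$ and distinct components. Put $\tau:=\min_i\tau_i>0$.

**Proposition 4.3** *For each $s\in(0,\tau)$ there is a number $\bar\varrho(s)\in(0,1]$ with the following properties, where all economies have shock $\varphi_s$.*

1. *For every $\varrho\in(0,1)$, $\psi$ is the steady state of a standard economy with discount factor $\varrho$.*
2. *This economy can be taken strictly convex if $\varrho<\bar\varrho(s)$. No convex economy has steady state $\psi$ if $\varrho>\bar\varrho(s)$.*
3. *$\bar\varrho(s)=1-O(s^2)$ as $s\to0$.*
4. *If $n\ge2$ and all $\tau_i$ are equal, then $\bar\varrho(s)\to0$ as $s\uparrow\tau$.*

Thus one and the same multimodal distribution can be consistent with convexity when shocks are small and refute it when they are large.

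## 5 Proofs

We write $\|\cdot\|$ for the supremum norm, and set $G(z):=z\varphi(z)=\gamma(\ln z)$. This function is continuous, positive and unimodal, and $\int_0^\infty G=1$.

### 5.1 Identification and existence

If $\pi(y)$ is a maximizer in (1) and $c(y)=y-\pi(y)$, then saving $\pi(y)$ is feasible at any $y'\ge\pi(y)$. Hence
$$T_fv(y')-T_fv(y)\ge u(c(y)+y'-y)-u(c(y)),\qquad y'\ge\pi(y).\tag{3}$$
In particular, $T_fv-u$ is nondecreasing, because $c(y)\le y$ and $u$ is concave.

Both identification and existence rest on the next lemma. It says that the Bellman operators of different technologies act like a single contraction when they induce the same law of motion.

**Lemma 5.1** *For $i=1,2$, let $f_i$ be a technology, let $v_i$ be bounded and continuous with $v_i(0)=0$, and let $\pi_i(y)$ be a maximizer in $T_{f_i}v_i(y)$. If $f_1\circ\pi_1=f_2\circ\pi_2$, then*
$$\|T_{f_1}v_1-T_{f_2}v_2\|\le\varrho\|v_1-v_2\|.$$

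PROOF. Put $U_i:=T_{f_i}v_i$, $D:=U_1-U_2$ and $\delta:=\varrho\|v_1-v_2\|$. The $U_i$ are continuous and nondecreasing, and $D(0)=0$. Since next period's income has the same distribution under both policies,
$$u(c_1(y))-u(c_2(y))\ge D(y)-\delta .$$
Suppose that $D(y_1)>\delta'>\delta$, and let $y_0$ be the last point before $y_1$ at which $D=\delta'$. On $[y_0,y_1]$ we have $c_1>c_2$ and $c_1\ge\eta$ for some $\eta>0$.

Applying (3) with $y'<y$ shows that $U_1$ is Lipschitz on $[y_0,y_1]$, with constant $u'(\eta/2)$, and that $U_1'\le u'(c_1)$ almost everywhere there. Applying it with $y'>y$ shows that $U_2'\ge u'(c_2)$ almost everywhere. As $U_2$ is nondecreasing,
$$U_1(y_1)-U_1(y_0)=\int_{y_0}^{y_1}U_1'\le\int_{y_0}^{y_1}U_2'\le U_2(y_1)-U_2(y_0).$$
This contradicts $D(y_1)>D(y_0)$. Hence $D\le\delta$, and by symmetry $-D\le\delta$. ∎

PROOF. [Proof of Proposition 3.1] For Part 1, let $\mu$ be the image of $\psi$ under $S$, so that $\psi=\mu*\varphi$. The function $\zeta\mapsto\mathbb E\varepsilon^\zeta$ is continuous on the strip $0\le\operatorname{Re}\zeta\le1$, analytic in its interior, and not identically zero. By Schwarz reflection it cannot vanish on a segment of the imaginary axis. So the characteristic function of $\ln\varepsilon$ is nonzero on a dense set, and $\psi$ determines $\mu$.

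Next, $F_\psi$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$. The map $S\circ F_\psi^{-1}$ is nondecreasing and right-continuous, and it carries Lebesgue measure to $\mu$. It therefore equals $F_\mu^{-1}$.

For Part 2, Lemma 5.1 gives $\|V_1-V_2\|\le\varrho\|V_1-V_2\|$, so $V_1=V_2$. The Bellman equations now give $u(c_1)=u(c_2)$. Hence $\pi_1=\pi_2=\pi$, and $f_1\circ\pi=S=f_2\circ\pi$. ∎

PROOF. [Proof of Proposition 3.2] Let $\mathscr V$ be the set of bounded continuous $v$ such that $v(0)=0$ and $v-u$ is nondecreasing. It is complete in the supremum norm. We construct for each $v\in\mathscr V$ a technology $f_v$ under which $S$ solves (1).

Let $W(z):=\varrho\,\mathbb Ev(z\varepsilon)$. Then $W$ is continuous with $W(0)=0$. The map $x\mapsto W(e^x)$ is the convolution of a bounded function with a $C^1$ density whose derivative is integrable. So $W$ is $C^1$ on $(0,\infty)$ (NRS, Lemma 5.1), and
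$$\varrho\,\mathbb E[\varepsilon u'(z\varepsilon)]\le W'(z)\le\frac{\|v\|\int|\gamma'|}{z}.\tag{4}$$
The lower bound follows from Fatou's lemma and the monotonicity of $v-u$.

Put $Y:=S^{-1}$. Let $\iota(x):=1/u'(x)$ for $x>0$ and $\iota(x):=0$ for $x\le0$, so that $\iota$ is continuous and nondecreasing. Consider
$$g'(z)=W'(z)\,\iota(Y(z)-g(z)),\qquad g(0)=0.\tag{5}$$
With $W(z)$ as the independent variable, the right-hand side is continuous up to the initial point. Peano's theorem gives a solution, which is global because $0\le g(z)\le W(z)\iota(Y(z))$. Choose one. It has three properties.

(a) *$g\le Y$.* On any interval where $g>Y$, the function $g$ is constant while $Y$ increases. So $g$ cannot cross $Y$ from below.

(b) *$g$ is strictly increasing.* If $g$ were constant on $[z_1,z_2]$, then $Y(z_2)>Y(z_1)\ge g(z_2)$, and (5) would give $g'(z_2)>0$.

(c) *$g$ is unbounded.* Choose $L$ and $z_j\to\infty$ with $Y(z_j)\ge z_j/L$. If $g$ were bounded, then for large $j$ we would have $Y(z)-g(z)\ge z/(4L)$ on $[z_j,2z_j]$. By (4) and (5), $g'\ge\varrho\,\mathbb E[\varepsilon\mathbb 1\{\varepsilon\le1/(4L)\}]>0$ on these intervals, a contradiction.

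Hence $f_v:=g^{-1}$ is a technology. Fix $y>0$ and use $z=f_v(k)$ as the choice variable in (1). The choice $z=S(y)$ is feasible by (a). The objective $u(y-g(z))+W(z)$ is continuous, and in the interior of its domain it has derivative
$$W'(z)\left[1-\frac{\iota(Y(z)-g(z))}{\iota(y-g(z))}\right].$$
This is positive for $z<S(y)$ and negative for $z>S(y)$. So the unique maximizer in (1) is $\pi(y)=g(S(y))$.

Define $Av:=T_{f_v}v$. By (3), $A$ maps $\mathscr V$ into itself, and by Lemma 5.1 it is a contraction. Its fixed point $V$ satisfies $V=T_fV$ with $f:=f_V$. Thus $V$ is the value function of $(u,f,\varphi,\varrho)$, and the law of motion is $S$. Since $\pi$ maps onto $\mathbb R_+$, uniqueness follows from Proposition 3.1.

Finally, let $S$ be locally Lipschitz on $(0,\infty)$. Then the difference quotients of $Y$ are locally bounded away from zero. If $g(z)=Y(z)$ at some $z>0$, then $g'(z)=0$, and so $g>Y$ just to the left of $z$, contrary to (a). Hence $g'>0$ on $(0,\infty)$, and $f$ is $C^1$ there. ∎

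PROOF. [Proof of Corollary 3.1] Let $\psi:=\mu*\varphi$. The map $S_\psi$ extends to an increasing homeomorphism of $\mathbb R_+$. It carries $\psi$ to $\mu$, so $\psi$ is invariant under it. By Propositions 3.1 and 3.2, it remains only to exclude $S_\psi(y)/y\to\infty$.

In that case there is an $N$ such that
$$\ln y_{t+1}\ge\ln y_t+1+\ln\varepsilon_t-\mathbb E\ln\varepsilon\quad\text{whenever }y_t\ge N.$$
The random walk with these increments tends to $+\infty$, and so has a finite infimum. Since $\psi$ has unbounded support, the stationary process would tend to infinity with positive probability. This is impossible. ∎

PROOF. [Proof of Lemma 3.1] Let $W$ and $g$ correspond to the fixed point $V$ above. By (5),
$$f'(\pi(y))=\frac{u'(c(y))}{W'(S(y))},\qquad \pi'(y)=\frac{W'(S(y))S'(y)}{u'(c(y))}\ \text{ a.e.}$$
By (4), $f'(\pi(y))$ is at least a positive multiple of $u'(y)S(y)$, which tends to infinity as $y\to0$.

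Now fix $M>1$, and note that $S(y)=O(y^\alpha)$ as $y\to\infty$. At large $y$ with $c(y)\le MS(y)$, (4) gives
$$\pi'=O(S'S^{\sigma_1-1})=O(y^{\alpha\sigma_1-1})=o(1).$$
So $(c-MS)'\ge1/2$ at almost all such $y$, and therefore $c\ge MS$ eventually. The lower bound in (4) now gives, for large $y$,
$$f'(\pi(y))\le\frac{M^{-\sigma_1}}{\varrho\,\mathbb E[\varepsilon\mathbb 1\{\varepsilon\le1\}]}.$$
Since $M$ is arbitrary, $f'(\infty)=0$. ∎

### 5.2 The discount factor restriction

Let $\mathscr C$ be the set of strictly positive, nonincreasing, integrable functions on $(0,\infty)$. The operator $K$ preserves monotonicity, and $K1=1$. For $w\in\mathscr C$ we have $xw(x)\le\int w$, so $Kw$ is finite and, by dominated convergence, continuous. When $\Lambda$ is finite, $S$ is locally Lipschitz on $(0,\infty)$, and a change of variable gives
$$\int_0^\infty S'\,Kw=\int_0^\infty\mathbb E[\varepsilon w(z\varepsilon)]\,dz=\int_0^\infty w\qquad\text{for all }w\ge0.\tag{6}$$

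PROOF. [Proof of Proposition 4.1, Part 1] Let a convex economy have law of motion $S$. Then $V$ is concave. If $c(y)=0$ at some $y>0$, then (3) gives $V$ an infinite right derivative at $y$, which concavity forbids. So $c(y)>0$. As in Mirman and Zilcha (1975), (3) and concavity now imply that $V$ is differentiable on $(0,\infty)$, with $m:=V'=u'\circ c$. Since $V$ is bounded, $m\in\mathscr C$.

It follows that $c$ is nondecreasing, so the nondecreasing function $\pi$ has Lipschitz constant at most one. By concavity of $f$,
$$\Lambda(y)\le f'_+(\pi(y)).$$
A small increase in saving is feasible and cannot raise the objective. Fatou's lemma therefore gives
$$m\ge\varrho f'_+(\pi)\,Km\ge\varrho\Lambda Km .\tag{7}$$
Since $h\le m/m(1)$, iteration yields $\varrho^na_n\le\int m/m(1)$ for all $n$. Hence $\varrho\,r(S)\le1$. ∎

This argument also justifies our comment on (L2). If $\pi$ were bounded, the first inequality in (7) would keep $m$ away from zero. So $\pi(y)\to\infty$, and in a standard convex economy $\Lambda\le f'(\pi)\to0$.

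For Part 2 we must turn the inequality (7) into an equation, while keeping returns decreasing and marginal utility integrable. Reading the Euler equation as a positive eigenvalue problem is familiar from Hansen and Scheinkman (2009). Raising a potential until it becomes critical is a device from the theory of positive operators (Nummelin, 1984; Pinsky, 1995).

Call $b\colon(0,\infty)\to(0,\infty)$ *subcritical* if $bKw\le\theta w$ for some $w\in\mathscr C$ and some $\theta<1$. The proof of the following lemma is in the appendix.

**Lemma 5.2** *Let Assumption 4.1 hold and let $\varrho\,r(S)<1$. There exist $\lambda>\varrho$ and a continuous, strictly decreasing, subcritical function $b_0\ge\lambda\Lambda$ with $b_0(0+)>1$ and $b_0(\infty)=0$.*

**Lemma 5.3** *In the setting of Lemma 5.2, there is a continuous, strictly decreasing $b\ge b_0$ that equals $b_0$ outside a compact subset of $(0,\infty)$, and an $m\in\mathscr C$ such that $m=bKm$. Moreover, $m$ is continuous and strictly decreasing, with $m(0+)=\infty$.*

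PROOF. Choose $a>0$ with $\beta:=b_0(2a)>1$. By (L2), $S(N)/N\to0$ as $N\to\infty$. So we can choose $N>2a$ with
$$\beta\,\mathbb E[\varepsilon\mathbb 1\{S(N)\varepsilon\le N\}]\ge1.\tag{8}$$
Let $\ell$ interpolate the points $(0,b_0(a))$, $(N,\beta)$ and $(N+1,0)$ linearly, and vanish beyond $N+1$. Put
$$b_1:=\max\{b_0,\ell\},\qquad d:=b_1-b_0,\qquad b_t:=b_0+td\quad(0\le t\le1).$$
Each $b_t$ is continuous and strictly decreasing, and $d$ vanishes outside $[a,N+1]$. With $\chi:=\mathbb 1_{(0,N+1]}$, define
$$m_t:=\sum_{n\ge0}(b_tK)^n\chi,\qquad M_t:=Km_t(a)\in(0,\infty].$$
The function $m_t$ is nonincreasing and solves $m_t=\chi+b_tKm_t$. It lies below every nonnegative $w$ with $w\ge\chi+b_tKw$.

Since $b_0$ is subcritical, $m_0\in\mathscr C$ and $M_0<\infty$. By (8), $b_1K\mathbb 1_{(0,N]}\ge\mathbb 1_{(0,N]}$, so $M_1=\infty$.

Suppose that $M_t<\infty$. Then $dKm_t\le\|d\|M_t\chi$, which has two consequences. First, induction on the partial sums of $m_t$ gives
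$$m_t\le(1+\|d\|M_t)\,m_0.\tag{9}$$
Second, if $\eta>0$ is small enough that $t+\eta\le1$ and $2\eta\|d\|M_t\le1$, then
$$\chi+b_{t+\eta}K(2m_t)\le2\chi+2b_tKm_t=2m_t,$$
and so $M_{t+\eta}\le2M_t<\infty$.

As $M_t$ is nondecreasing in $t$, the set where it is finite is therefore an interval $[0,t^*)$ with $0<t^*\le1$. By monotone convergence, $M_t\uparrow\infty$ as $t\uparrow t^*$.

By (9), the functions $m_t/M_t$ are dominated by $(1/M_0+\|d\|)m_0$. Helly's theorem gives a sequence $t_j\uparrow t^*$ along which they converge pointwise to a nonincreasing integrable function $m$. Dominated convergence yields $Km(a)=1$ and $m=bKm$, where $b:=b_{t^*}$.

Since $m$ is nonzero near the origin and $\varphi>0$, we have $Km>0$. Thus $m=bKm$ is positive, continuous and strictly decreasing. Letting $y\downarrow0$ gives $m(0+)=b(0+)m(0+)$. As $b(0+)>1$, this forces $m(0+)=\infty$. ∎

PROOF. [Proof of Proposition 4.1, Part 2] Take $b$ and $m$ from Lemma 5.3 and put $R:=b/\varrho$. Define
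$$g(z):=\int_0^z\frac{dx}{R(S^{-1}(x))},\qquad f:=g^{-1},\qquad\pi:=g\circ S .$$
Then $f'(\pi(y))=R(y)$. So $f$ is a strictly concave $C^1$ technology with $f'(0+)>1$ and $f'(\infty)=0$.

Almost everywhere, $0\le\pi'=S'/R\le\varrho/\lambda<1$. Hence $c(y):=y-\pi(y)$ is an increasing homeomorphism of $\mathbb R_+$. Define
$$u(x):=\int_0^xm(c^{-1}(\xi))\,d\xi,\qquad V(y):=\int_0^ym .$$
Since $u(c(y))=\int_0^ymc'\le\int_0^\infty m$, the function $u$ is bounded. By Lemma 5.3 it satisfies the rest of Assumption 2.2.

The objective in $T_fV(y)$ is strictly concave in $k$. For $y>0$, its derivative at the interior point $\pi(y)$ is
$$-m(y)+\varrho R(y)Km(y)=0.$$
So $\pi(y)$ is the unique maximizer, and
$$T_fV(y)=u(c(y))+\varrho\,\mathbb EV(S(y)\varepsilon)=\int_0^y\Big[m\Big(1-\frac{S'}R\Big)+\varrho S'Km\Big]=V(y).$$
Hence $V$ is the value function, and the law of motion is $f\circ\pi=S$. ∎

PROOF. [Proof of Lemma 4.1] We may assume that $\Lambda$ is finite. Since $\Lambda\ge S'$ almost everywhere, (6) gives $a_n\ge1$. If $\Lambda\le\kappa S'$, it gives $a_n\le\kappa^n$. Finally, by monotonicity,
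$$\Lambda K\mathbb 1_{(0,N]}\ge\Lambda(N)\,\mathbb E[\varepsilon\mathbb 1\{S(N)\varepsilon\le N\}]\,\mathbb 1_{(0,N]},$$
and $\Lambda Kh$ dominates a positive multiple of $\mathbb 1_{(0,N]}$. Iterating gives the remaining bound. ∎

### 5.3 Lognormal shocks

PROOF. [Proof of Proposition 4.2] Here $\Lambda(y)=\sup_{x\ge y}S'(x)$ is continuous. Apply Lemma 4.1 with $N$ slightly above $y^*$, so that $S(N)<N$. Letting $s\to0$ and then $N\downarrow y^*$ gives $\liminf_{s\to0} r_s\ge\max\{1,\Lambda(y^*)\}$.

For the reverse bound, fix $\lambda>\max\{1,\Lambda(y^*)\}$. Choose a compact interval $J\subset(0,\infty)$, with $y^*$ in its interior, so large that $\Lambda=S'$ off $J$ and $S(J)\subset\operatorname{int}J$. Choose $x_0<x_1<y^*$ in $J$ with $\Lambda(x_0)<\lambda$, and put
$$\omega(y):=\exp\big(A(x_1-y)^+\big).$$
For $y\ge x_0$ we have $\omega(S(y))\le\omega(y)$. For $y\in J$ with $y\le x_0$, the quantity $\min\{S(y),x_1\}-y$ has a positive lower bound. So for large $A$ we have $\Lambda\cdot(\omega\circ S)<\lambda\omega$ on $J$. Since $K\omega\to\omega\circ S$ uniformly on $J$ as $s\to0$, it follows that $\Lambda K\omega\le\lambda\omega$ on $J$ for all small $s$.

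For $w\ge0$ let $P(w):=\sup_Jw/\omega$ and $Q(w):=\int_{J^c}w$, and put $C:=\int_J\omega$. By (6),
$$Q(\Lambda Kw)\le\int_0^\infty w\le CP(w)+Q(w).$$
Splitting $w$ into its parts on and off $J$ gives
$$P(\Lambda Kw)\le\lambda P(w)+\eta_sQ(w),\qquad\eta_s:=\sup_{y\in J,\,x\notin J}\frac{\Lambda(y)}{S(y)}\,G\Big(\frac x{S(y)}\Big).$$
The ratios $x/S(y)$ here are bounded away from one, so $\eta_s\to0$ as $s\to0$. Therefore $r_s$ is at most the spectral radius of
$$\begin{pmatrix}\lambda&\eta_s\\ C&1\end{pmatrix},$$
which tends to $\lambda$. ∎

PROOF. [Proof of Proposition 4.3] For $0\le t<\tau^2$, let $p_t$ and $F_t$ be the density and distribution function of
$$\sum_iq_iN(\nu_i+t/2,\ \tau_i^2-t).$$
Then $\psi=\mu_s*\varphi_s$, where $\ln Z$ has density $p_{s^2}$ under $\mu_s$. With $X_t:=F_t^{-1}\circ F_0$, the associated law of motion is $S_s(y)=\exp X_{s^2}(\ln y)$.

We have $\partial_tF_t=-(p_t+p_t')/2$. Differentiating $F_t(X_t)=F_0$ in $t$ and then in $x$ gives
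$$\partial_tX_t=\tfrac12+\tfrac12(\ln p_t)'(X_t),\qquad\partial_t\ln X_t'=\tfrac12(\ln p_t)''(X_t).\tag{10}$$
Write $p_t=\sum_ie^{\ell_i}$ as the sum of its components, and let $w_i:=e^{\ell_i}/p_t$. Then
$$(\ln p_t)''=-\sum_i\frac{w_i}{\tau_i^2-t}+\sum_{i<j}w_iw_j(\ell_i'-\ell_j')^2 .$$
Here $w_iw_j\le e^{-|\ell_i-\ell_j|}$. Each $\ell_i-\ell_j$ is a polynomial in $x$ of degree one or two. Its degree does not depend on $t$, and its coefficients are continuous in $t$. So for any $t_0<\tau^2$, the last sum tends to zero as $|x|\to\infty$, uniformly in $t\le t_0$.

Also, $|X_t(x)|\to\infty$ as $|x|\to\infty$, uniformly in $t\le t_0$. Integrating (10), we find positive constants $B$, $L$ and $\delta$, depending only on $\psi$ and $t_0$, such that for $s^2\le t_0$ the function $X:=X_{s^2}$ satisfies
$$|\ln X'|\le Bs^2\ \text{ everywhere},\qquad X'(x)\le e^{-\delta s^2}\ \text{ for }|x|\ge L.\tag{11}$$

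Note that $S_s'(e^x)=X'(x)e^{X(x)-x}$. By the second bound in (11), $S_s$ satisfies the hypotheses of Lemma 3.1 for any $\alpha\in(e^{-\delta s^2},1)$, and hence also Assumption 4.1. This proves Part 1.

For $x\le x'$, (11) gives
$$\ln\frac{S_s'(e^{x'})}{S_s'(e^x)}\le2Bs^2+\int_x^{x'}(X'-1)\le2Bs^2+2L(e^{Bs^2}-1).$$
By Lemma 4.1, the right-hand side bounds $\ln r_s(S_s)$. Put $\bar\varrho(s):=1/r_s(S_s)$. Part 2 now follows from Corollary 4.1, and Part 3 follows on taking $t_0=\tau^2/2$.

For Part 4, as $s\uparrow\tau$ the measures $\mu_s$ converge weakly to a measure with $n\ge2$ atoms. So $S_s$ converges to a nonconstant positive step function, except possibly at its jumps. Take $N$ below the first jump. The Lipschitz constant of $S_s$ on $[N,\infty)$ tends to infinity, while $\mathbb E[\varepsilon\mathbb 1\{S_s(N)\varepsilon\le N\}]$ has a positive limit. By Lemma 4.1, $r_s(S_s)\to\infty$. ∎

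## A Appendix

We first record a consequence of unimodality.

**Lemma A.1** *There is a constant $C_0$ such that, for all $w\in\mathscr C$ and all measurable $e\ge0$,*
$$Ke\le C_0\left(\int_0^\infty\frac{e(x)}{x\,w(2x)}\,dx\right)Kw .$$

PROOF. We claim that $\xi G(\xi)\le C_0\int_0^{2\xi}G$ for all $\xi>0$. If $2\xi$ is below the mode of $G$, this holds with constant one. For the remaining $\xi$ the integral is bounded away from zero. The left side is bounded, since $\xi G(\xi)\le2\int_{\xi/2}^\xi G\le2$ when $\xi/2$ exceeds the mode. This proves the claim.

Let $z=S(y)$. We have $Ke(y)=\int z^{-1}G(x/z)e(x)\,dx$, and
$$\frac{G(x/z)}{z}\le\frac{C_0}x\int_0^{2x/z}G\le\frac{C_0\,Kw(y)}{x\,w(2x)}.\qquad∎$$

PROOF. [Proof of Lemma 5.2] Since $r(S)<\infty$, the function $\Lambda$ is finite. Choose $\varrho<\lambda<\lambda'<1/r(S)$ such that either $\lambda\Lambda(0+)>1$ or $\lambda'\Lambda(0+)<1$.

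Because $\Lambda Kh$ dominates a positive multiple of $h$, an infinite $a_n$ would make all later ones infinite. So every $a_n$ is finite, and
$$w:=\sum_{n\ge0}(\lambda'\Lambda K)^nh\in\mathscr C,\qquad\lambda\Lambda Kw\le\theta w\quad\text{with }\theta:=\lambda/\lambda'<1.$$

*Step 1. There is a nonincreasing subcritical $b\ge\lambda\Lambda$ with $b(0+)>1$ and $b(\infty)=0$.*

If $\lambda\Lambda(0+)>1$, take $b=\lambda\Lambda$. Otherwise $\lambda'\Lambda(0+)<1$, so $w$ is bounded. Let $v(y):=y^{-1/2}h(y)$. Then $Kv\le S^{-1/2}\,\mathbb E\sqrt\varepsilon$, and $\mathbb E\sqrt\varepsilon<1$ by Jensen's inequality. By (L1) there are $\beta>1$, $\theta_1<1$ and $\delta_0\in(0,1)$ such that
$$\beta Kv\le\theta_1v\quad\text{on }(0,\delta_0].$$

Now let $z=S(y)$ be so large that $G$ is nondecreasing on $(0,1/z)$. The decreasing function $\xi\mapsto(z\xi)^{-1/2}$ has mean $2$ on this interval. Chebyshev's integral inequality therefore gives
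$$Kv(y)=\int_0^{1/z}(z\xi)^{-1/2}G(\xi)\,d\xi\le2\int_0^{1/z}G=2Kh(y).$$
On compact subsets of $(0,\infty)$, $Kv$ is bounded and $Kh$ is bounded away from zero. Hence $Kv\le CKh$ on $[\delta_0,\infty)$ for some $C$. Since $h\le w$, it follows that $\lambda\Lambda Kv\le Cw$ there.

Put $\bar w:=w+\eta v\in\mathscr C$, where $\eta>0$ and $\theta+\eta C<1$. Recalling that $\lambda\Lambda<1<\beta$, we obtain
$$\lambda\Lambda K\bar w\le\max\{\theta_1,\ \theta+\eta C\}\,\bar w\quad\text{on }(0,\infty).$$
As $w$ is bounded and $v(0+)=\infty$, we also have $\limsup_{y\to0}\beta K\bar w/\bar w\le\theta_1$. So for small $\delta$, the function $b$ equal to $\beta$ on $(0,\delta]$ and to $\lambda\Lambda$ elsewhere is subcritical. In both cases $b(\infty)=0$ by (L2).

*Step 2. Smoothing.*

Changing notation, let $w\in\mathscr C$ and $\theta<1$ satisfy $bKw\le\theta w$. Fix $\eta>0$ with $(1+\eta)(\theta+\eta)<1$.

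Take a locally finite partition $(x_j)_{j\in\mathbb Z}$ of $(0,\infty)$. Let $\tilde b$ be the piecewise linear function with $\tilde b(x_j)=b(x_{j-1})$. It is continuous and nonincreasing, with $\tilde b\ge b$ and $\tilde b(\infty)=0$. Since $b$ is monotone, the partition can be chosen fine enough on each compact set that $e:=(\tilde b-b)Kw$ satisfies
$$\int_0^\infty e(x)\Big(1+\frac{C_0}{x\,w(2x)}\Big)dx\le\eta .$$

Let $\tilde w:=\tilde bKw$. It is positive and nonincreasing, and $\tilde w\le\theta w+e$, so $\tilde w\in\mathscr C$. By Lemma A.1, $K\tilde w\le(\theta+\eta)Kw$. Multiplying by $\tilde b$ gives $\tilde bK\tilde w\le(\theta+\eta)\tilde w$. The function
$$b_0(y):=\Big(1+\frac\eta{1+y}\Big)\tilde b(y)$$
is therefore subcritical. It is also continuous and strictly decreasing, with $b_0\ge\lambda\Lambda$, $b_0(0+)>1$ and $b_0(\infty)=0$. ∎
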